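# Learning Treatment Rules for Multiple-Domain Latent Outcomes Can Require Exponentially Many Patients

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zeng and Wang (2021) learn treatment rules for $K$ binary latent domains by inverting a restricted Boltzmann machine measurement model. They leave the post-treatment latent distribution unrestricted, and the inversion requires only a rank condition. We show that this freedom can cost exponentially many patients, whatever method is used and even when the measurement model is known. Our main lower bound holds, for large $K$, for every instrument with binary items and nonnegative loadings whose loading pattern is sparse and expanding, provided that an item's endorsement probability grows by a large enough factor when half of its domains become active. For such instruments, the minimax regret for the latent sum score stays above $K^{1-\varepsilon}/4$ until the sample size is exponential in $K$, where $\varepsilon$ can be made arbitrarily small by increasing that factor. We construct full-rank instruments of this kind with any fixed ratio of items to domains and arbitrarily small cross-loadings, and show that their sample complexity is $e^{\Theta(K)}$. For a chain of items with one cross-loading each, we also locate a sharp threshold between polynomial and exponential sample complexity.

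**Key words:** Minimax regret; Restricted Boltzmann machine (RBM); Cross-loadings; Latent class models; Expander graphs

## 1 INTRODUCTION

Treatments for mental disorders act on states that cannot be observed directly. A trial records questionnaire items, and a single item, such as poor sleep, often reflects several underlying domains. Treatment may change the prevalence of each domain and also the way in which domains occur together. It is therefore attractive to model the items and leave the post-treatment distribution of the domains unspecified.

Chen, Zeng and Wang (2021) developed this approach for individualized treatment rules (ITRs). They use an RBM to obtain the matrix $\Sigma$ of probabilities of response patterns given latent patterns. When $\Sigma$ has full column rank, a left inverse turns any latent score into an unbiased observable surrogate, to which outcome weighted learning (Zhao et al., 2012) applies. Their regret bound decays polynomially in the sample size for a fixed instrument. It does not track the number $K$ of domains. Although $\Sigma$ has $2^K$ columns, the mean of their main objective, the latent sum score, depends on only $K$ prevalences. One might therefore expect a better surrogate, or a different method, to need only polynomially many patients.

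Related work does not settle this question. Identifiability and rank conditions have been studied by Xu (2017), Gu and Xu (2020), Gordon and Schulman (2021) and Lee and Gu (2025), but these results are qualitative. Rabani et al. (2014) and Gordon et al. (2023) give sample complexity bounds for mixtures whose components are unknown and must be recovered. Balanov et al. (2026) study a vanishing signal in fixed dimension, and Opocher (2026) gives minimax regret bounds when a tailoring variable is latent. The closest quantitative results concern population recovery, where each latent bit passes through its own known noisy channel. Polyanskiy et al. (2017) show that estimating the probability of one entire pattern then takes $\exp\{\Theta(K^{1/3})\}$ samples at fixed accuracy. In that model, however, prevalences and sum scores are easy to estimate.

In this paper, we show that with cross-loadings even one prevalence can require $e^{\Omega(K)}$ observations. The same sample size is needed to choose between two treatments whose mean sum scores differ by $K^{1-\varepsilon}$, on a scale of length $K$. These bounds hold for all sparse, expanding instruments that satisfy a growth condition on the endorsement probabilities. For a full-rank family of such instruments, the surrogate of Chen et al. (2021) succeeds with $e^{O(K)}$ patients. Its dependence on $K$ is thus optimal on that family, up to the constant in the exponent.

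The family has none of the usual defects of a measurement model. Its parameters are known, and its response probabilities are bounded away from zero and one uniformly in $K$. Its loading matrix has almost the same smallest singular value as one without cross-loadings. Deleting the cross-loadings, or keeping them and making the items linear, reduces the required sample size to $O(K^{2\varepsilon})$.

Section 2 defines the decision problem and outlines the construction. Section 3 states the main results. Section 4 treats a small example with a sharp threshold, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 METHOD

### 2.1 Treatment rules and minimax regret

We identify a latent state $z\in\{0,1\}^K$ with its set of active domains. An *instrument* consists of $J$ binary items that are independent given $z$, with endorsement probabilities

$$m_j(z)=P(Y_j=1\mid Z=z)=\operatorname{expit}\Big(\alpha_j+\sum_k\omega_{jk}z_k\Big).$$

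This is the conditional distribution of an RBM with loading matrix $\Omega=(\omega_{jk})$. Let $\Sigma(y,z)=P(Y=y\mid Z=z)$, so that a latent distribution $\pi$ produces the response distribution $\Sigma\pi$. We write $\delta_z$ for a point mass and $\pi(g)=\sum_z\pi(z)g(z)$.

A trial records $n$ independent copies of $(Y_0,X,A,Y_1)$: baseline items, covariates, a treatment $A\in\{-1,1\}$ assigned by a fair coin, and post-treatment items. The baseline distribution is fixed and arbitrary. We consider trials in which the potential latent state $Z_1^{(a)}$ has an arbitrary distribution $\pi_a$ and is independent of the baseline variables. For a score $g$, the value of a rule $\mathcal D(Y_0,X)$ is $\mathcal V(\mathcal D)=E\,g(Z_1^{(\mathcal D)})$. The minimax regret is

$$\mathcal R_n(g)=\inf_{\widehat{\mathcal D}}\ \sup_{\pi_1,\pi_{-1}}E\Big[\max_a\pi_a(g)-\mathcal V(\widehat{\mathcal D})\Big].$$

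The infimum is over all procedures, which may use the true instrument and baseline distribution. These trials have no effect modification and no decision boundary. Lower bounds for them apply to every larger class of trials.

Our scores are the sum $g_{\rm sum}(z)=|z|$, the status $g_v(z)=z_v$ of a domain $v$, and remission $g_{\rm rem}(z)=I(z=\emptyset)$. Since $\mathcal R_n(g)=\mathcal R_n(-g)$, it does not matter which direction is desirable.

### 2.2 Bounding the regret

For any latent distributions $\pi_+$ and $\pi_-$, Le Cam's two-point argument gives

$$\mathcal R_n(g)\ \ge\ \tfrac12\,|\pi_+(g)-\pi_-(g)|\,\big\{1-n\,\mathrm{TV}(\Sigma\pi_+,\Sigma\pi_-)\big\}. \tag{1}$$

To see this, assign the two distributions to the two arms in either order. The resulting trials have opposite optimal treatments, and their data are within total variation distance $n\,\mathrm{TV}(\Sigma\pi_+,\Sigma\pi_-)$. The two probabilities of giving a new patient the wrong treatment therefore sum to at least the expression in braces.

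Conversely, suppose that a surrogate $f$ satisfies $|E[f(Y)\mid z]-g(z)|\le b$ and $E[f(Y)^2\mid z]\le V^2$ for every $z$. Choose the treatment by the sign of $2n^{-1}\sum_iA_if(Y_{1i})$. The regret is at most the absolute error of this estimate of $\pi_1(g)-\pi_{-1}(g)$, so

$$\mathcal R_n(g)\le 2b+2V/\sqrt n. \tag{2}$$

The surrogate of Chen et al. (2021) is the vector $\widetilde g=\Sigma(\Sigma^T\Sigma)^{-1}G$, where $G=[g(z)]_z$. It has $b=0$.

### 2.3 Outline of the construction

We try to conceal one active domain by mixing latent states with signed weights. The domain slightly raises the endorsement probability of each item that loads on it. Activating several other domains of that item raises the probability much more. Hence a small negative weight on the second state cancels the effect of the first. The newly activated domains disturb further items, which we correct in turn.

Expansion of the loading pattern supplies unused domains for a number of corrections proportional to $K$. By then the remaining weight is exponentially small. The positive and negative parts of the resulting signed measure give $\pi_+$ and $\pi_-$.

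Splitting a signed measure into two hypotheses is standard; see Polyanskiy et al. (2017). To keep unused domains available, we borrow unique-neighbor expansion (Sipser and Spielman, 1996) and closure operations from proof complexity (Alekhnovich and Razborov, 2001; Benabbas et al., 2012; Kothari et al., 2017). The last two papers use closures to build locally consistent distributions. Here we combine them with signed weights to control the entire response distribution.

## 3 THEORETICAL RESULTS

Let $N(j)=\{k:\omega_{jk}\ne0\}$, and let $N(T)=\bigcup_{j\in T}N(j)$ for a set $T$ of items. We use the following conditions, with constants $D\ge4$, $\Delta\ge1$, $0<\eta<1$ and $\Lambda>0$.

**(H1)** Each item loads on exactly $D$ domains, and each domain appears in at most $\Delta$ items.

**(H2)** Every set $T$ of at most $\eta K$ items satisfies $|N(T)|\ge\frac78D|T|$.

**(H3)** The loadings are nonnegative, and $m_j(z\cup B)\ge(1+\Lambda)m_j(z)$ whenever $B\subseteq N(j)\setminus z$ and $|B|\ge D/2$.

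Condition (H2) says that small groups of items overlap little. Condition (H3) implies that a patient with no active domain rarely endorses any given item. If all nonzero loadings are at least $\omega>0$ and all endorsement probabilities are at most $1/2$, then (H3) holds with

$$1+\Lambda=\tfrac12e^{\omega D/2}, \tag{3}$$

provided this exceeds one. Indeed, activating $B$ multiplies the odds by at least $e^{\omega D/2}$.

**Theorem 1.** *Assume (H1)–(H3), and put $M=D\Delta$ and $c=\eta/(16M)$. Let $0<\varepsilon\le1$. For all $K\ge K_0(D,\Delta,\eta,\varepsilon)$ and all $n\le e^{cK}/2$, the following hold.*

*(a) If $\Lambda\ge64M$, then $\mathcal R_n(g_{\rm rem})\ge1/5$, and $\mathcal R_n(g_v)\ge1/5$ for every domain $v$.*

*(b) If $\Lambda\ge6M^{1+3/\varepsilon}$, then $\mathcal R_n(g_{\rm sum})\ge K^{1-\varepsilon}/4$.*

For comparison, tossing a coin has regret at most $1/2$ in (a) and $K/2$ in (b). The theorem places only inequalities on the nonzero loadings, so it does not depend on tuning them toward a singular instrument. The next result shows that its conditions are compatible with full rank and very small cross-loadings.

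**Theorem 2.** *Fix an integer $L\ge1$, a primary loading $\omega_p>0$ and $0<\varepsilon<1$. There are constants $D$, $\alpha$ and $\omega_c,c,C>0$ such that, for every sufficiently large $K$, some instrument with $J=LK$ items has the following properties.*

*(a) Each item has intercept $\alpha$, one loading $\omega_p$, and $D-1$ cross-loadings $\omega_c$ whose joint Euclidean norm is at most $\varepsilon\omega_p$. Each domain is primary for $L$ items and appears in $LD$ items.*

*(b) The matrix $\Sigma$ has full column rank, and $\sigma_{\min}(\Omega)\ge(1-\varepsilon)\omega_p\sqrt L$.*

*(c) $\mathcal R_n(g_{\rm sum})\ge K^{1-\varepsilon}/4$ for all $n\le e^{cK}/2$.*

*(d) $\mathcal R_n(g_{\rm sum})\le e^{CK}/\sqrt n$ for all $n$, and the sign rule based on $\widetilde g$ achieves this bound.*

Thus the sample size needed to attain any target regret between $1$ and $K^{1-\varepsilon}/5$ is $e^{\Theta(K)}$.

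**Remark 1.** If we set $\omega_c=0$ and keep $\alpha$ and $\omega_p$, an affine function of the total item score is unbiased for $|z|$. If instead we keep $\Omega$ and observe $Y\sim\mathcal N(\Omega z,I)$, then $\mathbf 1^T(\Omega^T\Omega)^{-1}\Omega^TY$ is unbiased, with variance $O(K)$ by (b). In both cases (2) gives regret $O(K/\sqrt n)$, so $O(K^{2\varepsilon})$ patients beat the level in (c). The exponential cost arises from cross-loadings together with the nonlinear link.

If we allow negative loadings and give up the bound on $\sigma_{\min}(\Omega)$, the regret can be a constant fraction of the whole scale.

**Corollary 1.** *For every integer $L\ge1$ there is $c'>0$ with the following property. For all large $K$, some instrument with $LK$ items and full-rank $\Sigma$ has $\mathcal R_n(g_{\rm sum})\ge K/7$ for all $n\le e^{c'K}/2$. Its parameters, and the number of nonzero entries in each row and column of $\Omega$, are bounded independently of $K$.*

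Theorem 1 is proved in Appendix A. Theorem 2 and Corollary 1 are proved in Appendix B.

## 4 AN EXAMPLE WITH A SHARP THRESHOLD

The constants in Section 3 are large, but the same mechanism appears in small instruments. Take $J=K$ and $\omega_p,\omega_c>0$, and let

$$m_k(z)=\operatorname{expit}(\alpha+\omega_pz_k+\omega_cz_{k-1}),\qquad z_0=0.$$

The loading pattern is triangular, so $\Sigma$ has full rank (Lee and Gu, 2025, Lemma 1). Define

$$p_{uv}=\operatorname{expit}(\alpha+\omega_pu+\omega_cv),\qquad \theta=\frac{p_{11}-p_{10}}{p_{10}-p_{00}}.$$

The ratio $\theta$ compares the added effect of the second domain with the effect of the primary domain alone.

**Theorem 3.** *For this instrument and every $K$, the following hold.*

*(a) If $\theta>1$, then $\mathcal R_n(g_{\rm sum})\ge(1-1/\theta)^2/4$ whenever $n\le\theta^{K-1}/\{2(p_{10}-p_{00})\}$.*

*(b) If $\theta<1$ and $p_{00}+p_{11}\le1$, then $\mathcal R_n(g_{\rm sum})\le CKn^{-\gamma}$ for all $n$, where $C,\gamma>0$ depend only on $(\alpha,\omega_p,\omega_c)$.*

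Among chains with $p_{00}+p_{11}\le1$, the value $\theta=1$ therefore separates polynomial from exponential sample complexity. The proof is in Appendix C.

For example, take $(p_{00},p_{10},p_{11})=(0.01,0.1,0.5)$. Then $\omega_p=\log11$, $\omega_c=\log9$ and $\theta=40/9$. Every procedure has worst-case regret above $0.15$ with six domains and 9,600 patients. The same holds with ten domains and 3.7 million patients. Letting $p_{00}$ decrease to zero makes $\omega_c/\omega_p$ arbitrarily small while keeping $\theta>4$.

## 5 DISCUSSION

Full column rank makes the value of a treatment identifiable, but it does not ensure that a trial of feasible size can compare two treatments. No choice of left inverse, regularization or learning algorithm avoids the exponential cost in Theorem 2. Pooling baseline data across studies does not help either, since the instrument is already treated as known. A polynomial guarantee must restrict the instrument further or restrict the post-treatment distribution. One informative pure item per domain suffices, as in Remark 1.

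Our results are worst-case bounds. They do not conflict with the fixed-instrument theorem of Chen et al. (2021), and they do not call their three-domain application into question. We have not matched the constants $c$ and $C$ in Theorem 2. We also do not know whether $K^{1-\varepsilon}$ can be replaced by a multiple of $K$ under (H1)–(H3), since the instruments in Corollary 1 lie outside that class.

## A Appendix: Proof of Theorem 1

Put $r=\lfloor\eta K\rfloor$. Call two domains adjacent if they share an item, and measure distances in this graph. Let $\Gamma(z)$ be the set of domains within distance one of $z$. By (H1), $|\Gamma(z)|\le M|z|$. Let $I(F)=\{j:N(j)\subseteq F\}$. We say that item $j$ *meets* a set if $N(j)$ does.

### A.1 Closed sets

Call a set $F$ of domains *closed* if every item outside $I(F)$ has at most $D/4$ domains in $F$. Intersections of closed sets are closed, so each set $U$ has a smallest closed superset $\operatorname{cl}(U)$. It is obtained by repeatedly adding $N(j)$ for an item $j$ that violates the condition.

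**Lemma 1.** *If $1\le|U|<Dr/8$, then $|I(\operatorname{cl}U)|<r$, and every domain of $\operatorname{cl}U$ is within distance $\log_2(4|U|)$ of $U$.*

*Proof.* Suppose that $t$ items are added. Each contributes at most $3D/4$ new domains. Apply (H2) to the first $t'=\min(t,r)$ of them. This gives $\frac78Dt'\le|U|+\frac34Dt'$, so $t'\le8|U|/D<r$. Hence $t\le8|U|/D$ and $|\operatorname{cl}U|\le7|U|<\frac78Dr$. By (H2), $I(\operatorname{cl}U)$ cannot contain $r$ items.

Let $T_i$ consist of the added items all of whose domains are at distance at least $i$ from $U$. For $i\ge1$, an item of $T_i$ misses $U$, so it shares more than $D/4$ domains with items added earlier. Every such earlier item belongs to $T_{i-1}$. Therefore

$$\tfrac78D|T_{i-1}|\le|N(T_{i-1})|\le D|T_{i-1}|-\tfrac14D|T_i|.$$

Thus $|T_i|\le|T_{i-1}|/2$. Since $|T_0|=t\le2|U|$, each added item has a domain within distance $\log_2(2|U|)$ of $U$. Its other domains are at most one step further. ∎

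**Lemma 2.** *Let $F$ be closed, and let $T$ be a set of at most $r$ items outside $I(F)$. Then $T$ can be ordered so that, for each $j\in T$, the set*

$$B_j=N(j)\setminus\Big(F\cup\bigcup_{j'\text{ before }j}N(j')\Big)$$

*has at least $D/2$ elements.*

*Proof.* Suppose that $u$ domains appear in exactly one item of $T$. Then $\frac78D|T|\le|N(T)|\le u+(D|T|-u)/2$, so $u\ge\frac34D|T|$. Some item therefore has at least $3D/4$ domains that appear in no other item of $T$. At most $D/4$ of these lie in $F$. Put this item last and use induction. ∎

### A.2 A tree of signed corrections

Write $\Phi(z)=\operatorname{cl}(\Gamma(z))$ and $s=\lfloor r/(16M)\rfloor$, and take $K$ large enough that $s\ge1$. A pair $(x,v)$, consisting of a background state and a domain, is *admissible* if $|x|\le r/(16\Delta)$ and $v$ is at distance at least two from $\Phi(x)$. Every pair $(\emptyset,v)$ is admissible.

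For an admissible pair, start with $z=x\cup\{v\}$ and $F=F_0=\Phi(x)\cup\{v\}$. The set $F_0$ is closed because an item containing $v$ has only one domain in $F_0$, and $D\ge4$. Build a tree by repeating the following round on each branch.

1. Put $F'=\Phi(z)$. If $F'=F$, stop at a *complete* leaf.
2. Order $I(F')\setminus I(F)$ as in Lemma 2, using the lexicographically first valid order.
3. Visit these items in turn. If item $j$ misses the current $z$, do nothing. Otherwise put
$$q=\frac{m_j(z)-m_j(\emptyset)}{m_j(z\cup B_j)-m_j(z)}$$
and branch in two. One child keeps $z$ and has edge weight $1+q$. The other replaces $z$ by $z\cup B_j$ and has edge weight $-q$; we call this an *activation*.
4. Replace $F$ by $F'$.

A branch is stopped at a *cut* leaf immediately after its $s$th activation. The weight $w$ of a leaf is the product of the edge weights leading to it.

The procedure is well defined. The set $z$ only grows, so $F\subseteq F'$. At the start of a round, $|z|<|x|+sD\le r/(8\Delta)$. Hence $|\Gamma(z)|<Dr/8$, and Lemmas 1 and 2 apply. The current $z$ lies in the union of $F$ and the domain sets of items already visited in the round, so it misses $B_j$. Condition (H3) then gives $0\le q\le1/\Lambda$. The tree is finite because $F$ grows in every round.

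Define the signed measure of total mass zero

$$\nu_{x,v}=\sum_{\text{complete leaves}}w\,(\delta_z-\delta_x).$$

**Lemma 3.** *Suppose that $\Lambda\ge64M$ and $\lambda\ge6M/\Lambda$.*

*(i) Exactly one leaf has no activation. It is complete, has $z=x\cup\{v\}$, and has weight $w_0\in[1,e^{1/256}]$.*

*(ii) For $t\ge1$, the leaves with exactly $t$ activations have total absolute weight at most $\lambda^t$.*

*(iii) $\|\Sigma\nu_{x,v}\|_1\le2\lambda^s$.*

*Proof.* Along a branch each item is visited at most once. Items that meet $x$ belong to $I(F_0)$ and are never visited. At a leaf with $t$ activations, $|z\setminus x|\le1+tD$, so the path to it has at most $(1+tD)\Delta$ branchings. For $t=0$ this gives $1\le w_0\le(1+1/\Lambda)^\Delta$, which proves (i).

For $t\ge1$ there are at most $2tM$ branchings, and the positions of the activations among them determine the leaf. The total absolute weight is therefore at most

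$$\binom{2tM}{t}\Lambda^{-t}(1+1/\Lambda)^{2tM}\le\big(2e^{33/32}M/\Lambda\big)^t\le\lambda^t.$$

This proves (ii).

For (iii), call an item *settled* if it belongs to $I(F_0)$ or has been visited. Attach to each node the product distribution $\Pi$ under which item $j$ has mean $m_j(z)$ if it is settled and $m_j(\emptyset)$ otherwise. A visit without branching leaves $\Pi$ unchanged. At a branching, $B_j$ misses all previously settled items, so the parent and its children differ only in coordinate $j$. By the choice of $q$,

$$(1+q)m_j(z)-q\,m_j(z\cup B_j)=m_j(\emptyset).$$

Thus the parent's distribution is the weighted sum of its children's distributions. The two edge weights sum to one, so

$$\sum_{\text{all leaves}}w\,(\Pi_{\rm leaf}-\Pi_{\rm root})=0.$$

At the root, settled items miss $v$ and unsettled items miss $x$, so $\Pi_{\rm root}=\Sigma\delta_x$. At a complete leaf every item meeting $z$ is settled, so $\Pi_{\rm leaf}=\Sigma\delta_z$. Hence $\|\Sigma\nu_{x,v}\|_1$ is at most twice the total absolute weight of the cut leaves. Apply (ii) with $t=s$. ∎

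### A.3 Proof of part (a)

Take $x=\emptyset$ and $\lambda=3/32$, so that $\sum_{t\ge1}\lambda^t=3/29$. Normalize the positive and negative parts to write $\nu_{\emptyset,v}=\kappa(\pi_+-\pi_-)$. Since $\nu_{\emptyset,v}$ gives mass $w_0$ to the state $\{v\}$, Lemma 3 yields $1\le\kappa\le w_0+3/29$. As $s\ge cK-2$, for large $K$ we have

$$\mathrm{TV}(\Sigma\pi_+,\Sigma\pi_-)\le\lambda^s\le e^{-cK}.$$

Every leaf state contains $v$. Therefore

$$\pi_+(g_v)-\pi_-(g_v)=\pi_-(g_{\rm rem})-\pi_+(g_{\rm rem})=\frac1\kappa\sum_{\text{complete leaves}}w\ \ge\ \frac{w_0-3/29}{w_0+3/29}>\frac45. \tag{A.1}$$

Part (a) follows from (1).

### A.4 Proof of part (b)

We combine corrections started at many distant domains. Put

$$\lambda=M^{-3/\varepsilon},\qquad R=\Big\lceil\frac\varepsilon3\log_M(64K)\Big\rceil,\qquad \rho=R+1+\big\lceil\log_2\{4M(1+RD)\}\big\rceil,$$

and let $k=\lceil4K^{1-\varepsilon}\rceil$. Lemma 3 applies with this $\lambda$. Also $\lambda\le1/(16D)$ and $\lambda^R\le1/(64K)$. For large $K$ we have $R<s$, $k\le K$ and $k(1+RD)\le r/(16\Delta)$.

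A ball of radius $2\rho+1$ contains at most $M^{2\rho+1}=K^{2\varepsilon/3+o(1)}$ domains. For large $K$ we can therefore greedily choose domains $v_1,\dots,v_k$ at pairwise distances greater than $2\rho+1$. Let $\mathcal B_i$ be the ball of radius $\rho$ about $v_i$. No item meets two of these balls.

Call a set $u$ *local at $i$* if it lies within distance $R$ of $v_i$ and $|u|\le1+RD$. The empty set is local. By Lemma 1, a set local at $i$ satisfies $\Phi(u)\subseteq\mathcal B_i$. If $u_i$ is local at $i$ for each $i$, then $\bigcup_i\Phi(u_i)$ is closed, and hence

$$\Phi\Big(\bigcup_iu_i\Big)=\bigcup_i\Phi(u_i). \tag{A.2}$$

Let $\nu^R_{x,v}$ be the part of the sum defining $\nu_{x,v}$ that comes from leaves with at most $R$ activations. It has total mass zero, and Lemma 3 gives

$$\|\nu_{x,v}-\nu^R_{x,v}\|_1\le2\lambda^R. \tag{A.3}$$

*Short branches do not depend on the background.* Fix $i$, and let $x$ be a union of sets, one local at each index other than $i$. By (A.2), the pair $(x,v_i)$ is admissible. We compare its tree with that of $(\emptyset,v_i)$.

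Every activation takes place in an item that meets the current state. So, in the tree of $(\emptyset,v_i)$, a state $z$ reached after at most $R$ activations is local at $i$. We claim that, through the first $R$ activations, a node $(z,F)$ of this tree corresponds to the node $(x\cup z,\Phi(x)\cup F)$ of the other, with the same weight.

This holds at the roots. At the start of a round, (A.2) gives $\Phi(x\cup z)=\Phi(x)\cup\Phi(z)$, and no item meets both sets. The stopping decision and the items to be visited are thus the same in both trees. Those items miss $\Phi(x)$, so their order, the sets $B_j$ and the numbers $q$ also agree. This proves the claim by induction. Consequently, $\nu^R_{x,v_i}$ is the image of $\nu^R_{\emptyset,v_i}$ under the map $z\mapsto x\cup z$.

*Combining the local measures.* Normalize positive and negative parts to write $\nu^R_{\emptyset,v_i}=\kappa_i(P_i^+-P_i^-)$. The distributions $P_i^\pm$ are supported on sets local at $i$. Lemma 3 gives $1\le\kappa_i\le3/2$ and

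$$\nu^R_{\emptyset,v_i}(g_{\rm sum})\ge1-\sum_{t\ge1}(1+tD)\lambda^t\ge\frac34.$$

Let $P^\pm$ be the distribution of the union of independent draws from $P_1^\pm,\dots,P_k^\pm$. These draws are disjoint, so $P^+(g_{\rm sum})-P^-(g_{\rm sum})\ge k/2$.

Let $x_i$ be the union of independent draws from $P_1^+,\dots,P_{i-1}^+,P_{i+1}^-,\dots,P_k^-$. Changing one factor at a time and using the claim, we obtain

$$P^+-P^-=\sum_{i=1}^k\kappa_i^{-1}E\,\nu^R_{x_i,v_i}.$$

*Restoring the long branches.* Define

$$\xi=\sum_{i=1}^k\kappa_i^{-1}E\,\nu_{x_i,v_i},\qquad \zeta=\xi-(P^+-P^-).$$

Lemma 3 gives $\|\Sigma\xi\|_1\le2k\lambda^s$. The measure $\zeta$ has total mass zero. By (A.3), its positive and negative parts $\zeta^\pm$ have a common mass $\mu\le k\lambda^R\le k/(64K)$. Thus

$$\pi_\pm=\frac{P^\pm+\zeta^\pm}{1+\mu}$$

are probability distributions, and $\pi_+-\pi_-=\xi/(1+\mu)$. For large $K$,

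$$\mathrm{TV}(\Sigma\pi_+,\Sigma\pi_-)\le K\,64^{-s}\le e^{-cK},$$

while

$$\pi_+(g_{\rm sum})-\pi_-(g_{\rm sum})\ge\frac{k/2-K\mu}{1+\mu}\ge\frac k4\ge K^{1-\varepsilon}.$$

Part (b) follows from (1). ∎

## B Appendix: Proofs of Theorem 2 and Corollary 1

### B.1 Parameters

For an even integer $d$, put

$$D=d+1,\qquad M=LD^2,\qquad \omega_c=\frac2D\log\big(2+12M^{1+3/\varepsilon}\big),\qquad \alpha=-(\omega_p+d\omega_c).$$

Since $\omega_c\sqrt d\to0$ as $d\to\infty$, we can fix $d\ge56$ with $3\omega_c\sqrt d\le\varepsilon\omega_p$.

### B.2 Loading pattern

We claim that there is $\eta_0>0$ such that, for large $K$, there are simple $d$-regular graphs $G_1,\dots,G_L$ on the domains with two properties.

- (G1) Every adjacency eigenvalue of every $G_\ell$ is at least $-3\sqrt d$.
- (G2) Every set of $u\le\eta_0K$ vertices spans at most $1.1u$ edges, counted over all $L$ graphs.

Choose the graphs independently and uniformly. Friedman (2008) proved that, for fixed $d\ge3$, all nontrivial eigenvalues of such a graph have absolute value at most $2\sqrt{d-1}+1$ with probability tending to one. This gives (G1).

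For (G2), generate each graph by a uniform pairing of $dK$ half-edges. The probability that all $L$ graphs are simple is bounded away from zero, and conditional on this event they are independent and uniform (Bollobás, 1980). It therefore suffices to show that (G2) holds with probability tending to one in the pairing model.

Fix a set of $u\le K/4$ vertices and expose the partners of its half-edges one at a time. There are at most $Ldu$ exposures. Each lands in the set with conditional probability at most $du/(dK-2du)\le2u/K$. The probability that some set of size $u$ violates (G2) is thus at most

$$(eK/u)^u\,2^{Ldu}\,(2u/K)^{1.1u}=\{C_1(u/K)^{0.1}\}^u,\qquad C_1=e\,2^{Ld+1.1}.$$

Choose $\eta_0\le1/4$ with $C_1\eta_0^{0.1}\le1/2$. The sum over $1\le u\le\eta_0K$ tends to zero by dominated convergence. This proves the claim.

Let $\Omega$ stack the $L$ symmetric blocks $\Omega_\ell=\omega_pI+\omega_c\operatorname{Adj}(G_\ell)$. Part (a) and condition (H1), with $\Delta=LD$, are immediate. By (G1), $\Omega_\ell\succeq\tau I$ with $\tau=(1-\varepsilon)\omega_p$. Hence $\Omega^T\Omega\succeq L\tau^2I$, which is the singular value bound in (b).

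### B.3 Lower bound

Put $\eta=\eta_0/D$, and let $T$ be a set of at most $\eta K$ items. Let $T_\ell$ be the set of primary domains of its items in block $\ell$. By (G2), at least $(d-1.1)|T_\ell|$ edges of $G_\ell$ are incident to $T_\ell$. All these edges lie within $N(T)$, and $|N(T)|\le\eta_0K$. Applying (G2) again, and using $d\ge56$, gives

$$|N(T)|\ge\frac{d-1.1}{1.1}\,|T|\ge\frac78D|T|.$$

Thus (H2) holds. The choice of $\alpha$ makes all endorsement probabilities at most $1/2$, so (3) gives (H3) with $\Lambda=6M^{1+3/\varepsilon}$. Part (c) follows from Theorem 1(b).

### B.4 Rank and upper bound

Let $\Sigma_1$ be the square probability matrix of the first block of items. Since $\Omega_1$ is symmetric,

$$\Sigma_1(y,z)=e^{\alpha|y|+y^T\Omega_1y/2}\cdot e^{-(y-z)^T\Omega_1(y-z)/2}\cdot e^{z^T\Omega_1z/2}\prod_{j=1}^K\{1-m_j(z)\}.$$

The factor depending only on $y$ is at least $e^{\alpha K}$. The factor depending only on $z$ is at least $2^{-K}$. The middle factor is the entrywise product of

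$$\begin{pmatrix}1&e^{-\tau/2}\\ e^{-\tau/2}&1\end{pmatrix}^{\otimes K}$$

with the Gaussian kernel matrix associated with $\Omega_1-\tau I\succeq0$. That kernel matrix is positive semidefinite with unit diagonal. By the Schur product theorem, the middle factor has smallest eigenvalue at least $(1-e^{-\tau/2})^K$. Therefore

$$\sigma_{\min}(\Sigma_1)\ge\{e^\alpha(1-e^{-\tau/2})/2\}^K.$$

Marginalization contracts the $\ell_1$ norm, so $\|\Sigma_1f\|_2\le\|\Sigma f\|_1\le2^{LK/2}\|\Sigma f\|_2$ for every vector $f$. Hence $\sigma_{\min}(\Sigma)\ge e^{-C_2K}$ for a constant $C_2$, which completes (b). Finally,

$$\|\widetilde g\|_\infty\le\|G\|_2/\sigma_{\min}(\Sigma)\le K2^{K/2}e^{C_2K},$$

and (2) gives (d). ∎

### B.5 Proof of Corollary 1

Take the instrument just constructed, with $\omega_p=1$ and $\varepsilon=1/2$, on $K'=\lceil K/10\rceil$ domains. Fix a domain $v$ and take $\pi_\pm$ from Section A.3. Attach a path of $K-K'$ new domains to $v$. Give each new domain $L$ items with intercept zero, loading $1$ on that domain, and loading $-1$ on its predecessor.

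Adding one domain preserves full column rank. Indeed, suppose that $f(z,u)$ is in the kernel of the enlarged matrix, where $u$ is the new coordinate. For each value $y'$ of one new item, the vector $z\mapsto\sum_uP(y'\mid z,u)f(z,u)$ lies in the old kernel and so vanishes. For each $z$ the $2\times2$ table $P(y'\mid z,u)$ is invertible. Hence $f=0$.

Extend $\pi_\pm$ by setting every new coordinate equal to $z_v$. The new items are then independent fair coins under both distributions, so the total variation distance remains at most $e^{-cK'}$. By (A.1), the mean sum scores differ by at least $\frac45(K-K')-K'\ge0.6K$ for large $K$. Apply (1), with $c'=c/10$. ∎

## C Appendix: Proof of Theorem 3

**Part (a).** Put $q=-1/\theta$, so that $(1-q)p_{10}+qp_{11}=p_{00}$. Let $z^{(t)}$ have exactly its last $t$ domains active, and define

$$W=\sum_{t=1}^{K-1}(1-q)q^{t-1}\delta_{z^{(t)}}+q^{K-1}\delta_{z^{(K)}}.$$

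Let $\Pi_t$ be the product distribution whose last $t$ items have mean $p_{11}$ and whose other items have mean $p_{00}$. For $1\le t<K$, the choice of $q$ gives $\Pi_{t-1}=(1-q)\Sigma\delta_{z^{(t)}}+q\Pi_t$. Iterating from $\Pi_0=\Sigma\delta_\emptyset$ yields

$$\Sigma(W-\delta_\emptyset)=q^{K-1}\big(\Sigma\delta_{z^{(K)}}-\Pi_{K-1}\big).$$

The two distributions on the right differ only in item 1. The $\ell_1$ norm of the right side is therefore $2\theta^{1-K}(p_{10}-p_{00})$.

For $1\le t\le K$, the measure $W$ gives mass $q^{t-1}$ to $\{|z|\ge t\}$. Thus it has total mass one, and

$$W(g_{\rm sum})=\frac{1-q^K}{1-q}\ge1-\frac1\theta.$$

Normalize positive and negative parts to write $W-\delta_\emptyset=\kappa(\pi_+-\pi_-)$. Summing the positive weights gives $1\le\kappa\le(1-1/\theta)^{-1}$. Part (a) follows from (1).

**Part (b).** For $v\in\{0,1\}$ define the affine function $t_v(y)=(y-p_{0v})/(p_{1v}-p_{0v})$, and put $h=t_1-t_0$. Writing $m_k=m_k(z)$, we have

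$$z_k=t_0(m_k)+h(m_k)\,z_{k-1}. \tag{C.1}$$

Direct calculation gives

$$h(0)=-\frac{e^{\alpha+\omega_p}(e^{\omega_c}-1)}{e^{\omega_p}-1},\qquad h(1)=-\frac{e^{-\alpha}(1-e^{-\omega_c})}{e^{\omega_p}-1},\qquad h(p_{11})=-\theta.$$

The assumption $p_{00}+p_{11}\le1$ means that $h(0)/h(1)=e^{2\alpha+\omega_p+\omega_c}\le1$. So $|h|$ is nondecreasing on $[0,1]$, and $|h(m_k)|\le\theta$ for all $k$ and $z$.

For an integer $d\ge0$, define the surrogate

$$f_d(y)=\sum_{k=1}^K\ \sum_{i=0}^{\min(d,k)-1}t_0(y_{k-i})\prod_{l=0}^{i-1}h(y_{k-l}).$$

Each product involves distinct items, so $E[f_d(Y)\mid z]=f_d(m_1,\dots,m_K)$. Iterating (C.1) shows that the bias is at most $K\theta^d$. With $B=\max\{2,|h(1)|\}$, we also have $|f_d|\le C_3KB^d$ for a constant $C_3$. By (2),

$$\mathcal R_n(g_{\rm sum})\le2K\theta^d+2C_3KB^d/\sqrt n.$$

Taking $d=\lceil\log n/\{2\log(B/\theta)\}\rceil$ proves (b), with $\gamma=\log(1/\theta)/\{2\log(B/\theta)\}$. ∎
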